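# A Direct View of D-Optimality for Second-Order Models on the Cube: Determinant Bound, Maximization, and Attainment

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-based optimal subdata selection (IBOSS) for second-order models rests on the D-optimal approximate designs for full quadratic regression on the cube $[-1,1]^p$. These designs were classically verified with the equivalence theorem, and He, Li, Song, and Yang (2024) rederived them through three design-improvement lemmas. We give a short, self-contained proof of their Theorem 1 in every dimension. After one change of basis, Hadamard's inequality and the arithmetic–geometric mean inequality bound the information determinant of an arbitrary design. The bound is a product of two functions of one variable, and the stated designs attain its maximum. The proof uses no symmetrization, matrix inversion, or equivalence theorem. We also give explicit positive optimal weights for every $p\ge2$, and apply the method to a logistic model with interactions and one unbounded covariate.

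**Keywords:** Approximate design, D-optimality, Hadamard's inequality, IBOSS

## 1 Introduction

When a data set is too large to analyze in full, optimal design theory can indicate which observations to keep. Wang, Yang, and Stufken (2019) developed this idea, called IBOSS, for first-order linear models. He, Li, Song, and Yang (2024) extended it to models with quadratic and interaction effects. Their main result, Theorem 1, gives D-optimal designs for the second-order model on the cube. It determines the proportions of extreme and central observations that their algorithm selects.

The underlying design problem goes back to Kiefer (1961), Kôno (1962), and Farrell, Kiefer, and Walbran (1967), and it was revisited by Bos (2022). The usual approach is to find the best design in a symmetric class and to show separately that no design outside the class is better. The classical work does this with the equivalence theorem. He et al. (2024) do it by improving an arbitrary design in several stages.

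This paper shows that no such separate argument is needed. The proof has three steps:

1. *Step 1*: Bound the determinant for any design by a function $F(a,b)$ of two averaged moments;
2. *Step 2*: Maximize $F$ by separating its variables;
3. *Step 3*: Observe that the stated designs attain the bound.

Apart from one-variable calculus, we use only the arithmetic–geometric mean (AM–GM) inequality and Hadamard's inequality. The latter states that a positive semidefinite matrix $G$ satisfies $|G|\le\prod_iG_{ii}$, where $|G|$ is the determinant. For positive definite $G$, equality holds exactly when $G$ is diagonal.

Section 2 contains the entire proof and a comparison with earlier arguments. Section 3 presents two by-products, which are proved in the appendix and are not used in Section 2. We do not consider the asymptotic properties of the selection algorithm.

## 2 D-optimal designs for second-order models

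### 2.1 Model setup and information matrix

We take $p\ge2$ and treat $p=1$ after Theorem 1. Put
$$
N=\frac{p(p-1)}2,\qquad m=1+2p+N=\frac{(p+1)(p+2)}2 .
$$
The second-order model is
$$
y=\boldsymbol\beta^T\boldsymbol f(\boldsymbol z)+\varepsilon,\qquad
\boldsymbol f(\boldsymbol z)=(1,\;z_1^2,\dots,z_p^2,\;z_1,\dots,z_p,\;z_1z_2,\dots,z_{p-1}z_p)^T\in\mathbb R^m, \tag{2.1}
$$
with uncorrelated errors of mean zero and constant variance. A design $\xi$ is a finitely supported probability measure on $[-1,1]^p$, and $\mathrm E$ denotes expectation under $\xi$. The information matrix is $I(\xi)=\mathrm E\,\boldsymbol f\boldsymbol f^T$. A design is D-optimal if it maximizes $|I(\xi)|$.

### 2.2 Step 1: Determinant bound

Let $\xi$ be any design, with no symmetry assumed, and define
$$
a=\frac1p\sum_j\mathrm Ez_j^2,\qquad
b=\frac1N\sum_{j<k}\mathrm Ez_j^2z_k^2,\qquad
c=\frac1p\sum_j\mathrm Ez_j^4 .
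$$
Since $|z_j|\le1$, we have $c\le a$.

We center the squares and rotate them. Let $\boldsymbol v=(z_1^2-a,\dots,z_p^2-a)^T$, and fix an orthonormal basis $\boldsymbol u_1,\dots,\boldsymbol u_p$ of $\mathbb R^p$ with $\boldsymbol u_1=\boldsymbol 1/\sqrt p$. Form $\boldsymbol g$ from $\boldsymbol f$ by replacing $z_1^2,\dots,z_p^2$ with $\boldsymbol u_1^T\boldsymbol v,\dots,\boldsymbol u_p^T\boldsymbol v$. This change of basis has determinant $\pm1$, so $G=\mathrm E\,\boldsymbol g\boldsymbol g^T$ satisfies $|G|=|I(\xi)|$.

The new diagonal entries satisfy
$$
\begin{aligned}
\mathrm E(\boldsymbol u_1^T\boldsymbol v)^2&=\frac1p\operatorname{Var}\Big(\sum_jz_j^2\Big)=c+(p-1)b-pa^2,\\
\sum_{i=2}^p\mathrm E(\boldsymbol u_i^T\boldsymbol v)^2&=\mathrm E\|\boldsymbol v\|^2-\mathrm E(\boldsymbol u_1^T\boldsymbol v)^2=(p-1)(c-b),
\end{aligned}\tag{2.2}
$$
because $\mathrm E\|\boldsymbol v\|^2=p(c-a^2)$. In particular, both right-hand sides are nonnegative.

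The diagonal of $G$ thus consists of $1$, the entry $c+(p-1)b-pa^2$, and three groups: $p$ entries with mean $a$, $N$ entries with mean $b$, and $p-1$ entries with mean $c-b$. Apply Hadamard's inequality, then AM–GM within each group, and finally $c\le a$:
$$
\begin{aligned}
|I(\xi)|&\le a^pb^N(c-b)^{p-1}\{c+(p-1)b-pa^2\}\\
&\le a^pb^N(a-b)^{p-1}\{a+(p-1)b-pa^2\}=:F(a,b).
\end{aligned}\tag{2.3}
$$

### 2.3 Step 2: Maximization

If $|I(\xi)|>0$, every factor in (2.3) is positive, so $0<b<a$ and $pa^2<a+(p-1)b$. This region is parametrized bijectively by
$$
a=\frac sp\{1+(p-1)t\},\qquad b=ta,\qquad 0<s,t<1. \tag{2.4}
$$
The last factor of $F$ becomes $a\{1+(p-1)t\}(1-s)$, and the total power of $a$ is $2p+N=m-1$. Hence the variables separate:
$$
F=p^{1-m}\cdot s^{m-1}(1-s)\cdot h(t),\qquad h(t)=t^N(1-t)^{p-1}\{1+(p-1)t\}^m .
$$

The factor $s^{m-1}(1-s)$ has its unique maximum at
$$
s^*=\frac{m-1}m=\frac{p(p+3)}{(p+1)(p+2)}.
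$$
For the other factor,
$$
\frac{h'(t)}{h(t)}=\frac Nt-\frac{p-1}{1-t}+\frac{m(p-1)}{1+(p-1)t}
=N\,\frac{1+(2p+1)t-2(p+2)t^2}{t(1-t)\{1+(p-1)t\}} .
$$
The quadratic in the numerator equals $1$ at $t=0$ and $-2$ at $t=1$, so it changes sign exactly once in between. Thus $h$ has its unique maximum at
$$
t^*=\frac{2p+1+R}{4(p+2)},\qquad R=\sqrt{4p^2+12p+17}. \tag{2.5}
$$

Substituting $s^*$ and $t^*$ into (2.4) gives
$$
a^*=\frac{p+3}{4(p+1)(p+2)^2}\Big[(2p^2+3p+7)+(p-1)R\Big], \tag{2.6}
$$
$$
b^*=t^*a^*=\frac{p+3}{8(p+1)(p+2)^3}\Big[(4p^3+8p^2+11p-5)+(2p^2+p+3)R\Big]. \tag{2.7}
$$
Since $F(a^*,b^*)>0$, every design, singular or not, satisfies
$$
|I(\xi)|\le F(a^*,b^*). \tag{2.8}
$$

### 2.4 Step 3: Attainment

Let $\Theta_l$ be the set of points of $\{-1,0,1\}^p$ with exactly $l$ nonzero coordinates. Let $\xi^*$ put weight $\pi_l\ge0$ on each point of $\Theta_l$, where
$$
\sum_{l=0}^p\binom pl2^l\pi_l=1,\qquad
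\sum_{l=1}^p\binom{p-1}{l-1}2^l\pi_l=a^*,\qquad
\sum_{l=2}^p\binom{p-2}{l-2}2^l\pi_l=b^*. \tag{2.9}
$$
These sums are the total mass, the mass of $\{z_j\ne0\}$, and the mass of $\{z_jz_k\neq0\}$ for $j\ne k$. Under $\xi^*$ we therefore have $\mathrm Ez_j^2=\mathrm Ez_j^4=a^*$ and $\mathrm Ez_j^2z_k^2=b^*$. Consequently,
$$
\mathrm E\boldsymbol v=\boldsymbol 0,\qquad
\mathrm E\,\boldsymbol v\boldsymbol v^T=(a^*-b^*)\mathbf I_p+\{b^*-(a^*)^2\}\boldsymbol 1\boldsymbol 1^T .
$$
It follows that $1,\boldsymbol u_1^T\boldsymbol v,\dots,\boldsymbol u_p^T\boldsymbol v$ are mutually orthogonal under $\xi^*$, and that $\mathrm E(\boldsymbol u_i^T\boldsymbol v)^2=a^*-b^*$ for $i\ge2$. Every other off-diagonal entry of $G$ is the mean of a function that is odd in some coordinate. It vanishes because the weights do not depend on signs.

So $G$ is diagonal, its entries are constant within each of the three groups, and $c=a$. Equality holds throughout (2.3), which gives $|I(\xi^*)|=F(a^*,b^*)$. Together with (2.8), this proves Theorem 1 of He et al. (2024).

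**Theorem 1** *(D-optimality). Let $p\ge2$. Suppose that $\xi^*$ puts weight $\pi_l\ge0$ on each point of $\Theta_l$, $l=0,\dots,p$, and that (2.9) holds with $a^*$ and $b^*$ given by (2.6) and (2.7). Then $\xi^*$ is D-optimal for Model (2.1) among all designs on $[-1,1]^p$.* ∎

For $p=1$ there is no interaction, and the third equation in (2.9) is omitted. Step 1 then reads $|I(\xi)|\le a(c-a^2)\le a^2(1-a)$. This bound is largest at $a=2/3$, which is the value of (2.6), and equal weights on $-1,0,1$ attain it.

We now compare the proof with earlier ones. The route of Kiefer (1961), Kôno (1962), and Farrell, Kiefer, and Walbran (1967) first finds a candidate and then applies the equivalence theorem. This requires a proof that $\boldsymbol f^TI(\xi^*)^{-1}\boldsymbol f\le m$ on the whole cube. He et al. (2024) instead use three lemmas, on sign symmetry, three-level support, and permutation symmetry, before evaluating and maximizing a determinant. A standard invariance argument can shorten that reduction, but it still needs group averaging, concavity of $\log|\cdot|$, and the determinant of a patterned matrix.

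Here the two identities (2.2) replace both the reduction and the determinant evaluation. No competing design is modified, and the only information determinant evaluated is that of a diagonal matrix. The values $a^*$ and $b^*$ are derived without a guess, and their global optimality comes down to the sign of one quadratic. Our description of the classical proofs follows He et al. (2024). Bos (2022) obtains an optimal design on the vertices, edge midpoints, and origin; we have compared with that result but have not examined its proof.

Several ingredients are borrowed. The first bound in (2.3) is the known determinant for a *symmetric* design. It appears, along with monotonicity of the eigenvalues in $c$, in Dette and Grigoriev (2014, Section 3). As far as we recall, expressing the optimal moments through their ratio $t^*$ is also classical, and we claim no novelty for it. Hadamard's inequality is a standard tool for first-order designs and is used by Wang, Yang, and Stufken (2019). Treating the direction $\boldsymbol 1$ separately from its contrasts is familiar from Kiefer (1975), and Gasper, Pfoertner, and Sigg (2009) give a related determinant bound. Our contribution is to combine these devices into a direct proof that covers all designs at once.

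## 3 Discussion

### 3.1 Explicit weights and the converse

Theorem 1 takes nonnegative weights satisfying (2.9) as given. Such weights can be written down without solving a linear system: take a three-level product design and add mass at the origin. (For optimization within the class of product designs, see Lim and Studden, 1988.) The equality cases in (2.3) then identify all optimal designs.

**Theorem 2** *Consider Model (2.1) on $[-1,1]^p$ with $p\ge2$, and let $w=a^*/t^*$.*

*(i) We have $0<w<1$, and (2.9) is satisfied by the positive weights*
$$
\pi_0=1-w+w(1-t^*)^p,\qquad \pi_l=w\,(t^*/2)^l(1-t^*)^{p-l},\quad l=1,\dots,p. \tag{3.1}
$$

*(ii) Let $\xi^*$ be the design with these weights. A design $\xi$ is D-optimal if and only if $I(\xi)=I(\xi^*)$. Every such design is supported in $\{-1,0,1\}^p$.*

The solvability of (2.9) and the statements in (ii) are classical; we include them for their short proofs. For $p=2$, formula (3.1) gives the familiar weights $\pi_0\approx0.0962$, $\pi_1\approx0.0802$, and $\pi_2\approx0.1458$.

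### 3.2 Characterization for a non-linear model

One motivation for the lemmas of He et al. (2024) is that they adapt to non-linear models. The present method also covers their example, the logistic model
$$
\operatorname{logit}P(y=1)=\eta=\beta_0+\sum_{j=1}^{p-1}\beta_jx_j+\sum_{1\le j<k\le p-1}\beta_{jk}x_jx_k+\beta_px_p. \tag{3.2}
$$
Here $x_j\in[L_j,U_j]$ with $L_j<U_j$ for $j<p$, while $x_p$ ranges over $\mathbb R$. There are $d=(p^2-p+4)/2$ parameters. If $\boldsymbol\phi$ is the vector of regressors, the information matrix at $\boldsymbol\beta$ is $\mathrm E\{\Psi(\eta)\boldsymbol\phi\boldsymbol\phi^T\}$, where $\Psi(\eta)=e^\eta/(1+e^\eta)^2$. The following is their Theorem 3.

**Theorem 3** *In Model (3.2), let $p\ge3$ and $\beta_p\ne0$, and let $\eta^*>0$ maximize $\eta^2\Psi(\eta)^d$. The design with equal weights on the $2^p$ points determined by $x_j\in\{L_j,U_j\}$ for $j<p$ and $\eta=\pm\eta^*$ is locally D-optimal at $\boldsymbol\beta$.*

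## Appendix

**Proof of Theorem 2** (i) Since $R>2p+3$, equation (2.5) gives
$$
t^*>\frac{p+1}{p+2}\ge\frac{p+3}{p+5}.
$$
By (2.4),
$$
t^*-a^*=\frac{(p+5)t^*-(p+3)}{(p+1)(p+2)}>0,
$$
so $0<w<1$. The weights (3.1) describe the following distribution. With probability $1-w$, take the origin. Otherwise, take independent coordinates equal to $-1,0,1$ with probabilities $t^*/2,\,1-t^*,\,t^*/2$. Then $P(z_j\ne0)=wt^*=a^*$, and $P(z_jz_k\ne0)=w(t^*)^2=b^*$ for $j\neq k$. This is (2.9).

(ii) Sufficiency follows from Theorem 1. Conversely, let $\xi$ be optimal, so that $|I(\xi)|=F(a^*,b^*)>0$. Uniqueness in Step 2 gives $(a,b)=(a^*,b^*)$, and equality holds throughout (2.3). The second equality forces $c=a$, that is, $\sum_j\mathrm E\{z_j^2(1-z_j^2)\}=0$. Hence the support lies in $\{-1,0,1\}^p$.

The first equality forces $G$ to be diagonal and constant within each group, so $\xi$ and $\xi^*$ have the same matrix $G$. The change of basis depends on the design only through $a$. Therefore $I(\xi)=I(\xi^*)$. ∎

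**Proof of Theorem 3** Rescale each $x_j$, $j<p$, affinely to $z_j\in[-1,1]$. Since $\beta_p\ne0$, the functions $1$, $z_j$, $z_jz_k$ $(j<k<p)$, and $\eta$ arise from $\boldsymbol\phi$ by a fixed nonsingular linear map. It suffices to maximize the determinant of the information matrix $M$ in this basis.

Given a design, put $\bar\Psi=\mathrm E\Psi(\eta)$ and $\rho^2=\mathrm E\{\eta^2\Psi(\eta)\}/\bar\Psi$. The first $d-1$ diagonal entries of $M$ are at most $\bar\Psi$, and the last is $\rho^2\bar\Psi$. Hadamard's inequality gives $|M|\le\rho^2\bar\Psi^d$.

The function $1/\Psi(\eta)=2+2\cosh\eta$ is a power series in $\eta^2$ with nonnegative coefficients, so it is convex in $\eta^2$. Jensen's inequality for the probability measure $\Psi(\eta)\,d\xi/\bar\Psi$ gives $1/\Psi(\rho)\le1/\bar\Psi$. Hence
$$
|M|\le\rho^2\Psi(\rho)^d\le(\eta^*)^2\Psi(\eta^*)^d .
$$
Under the stated design, $z_1,\dots,z_{p-1}$ and $\eta/\eta^*$ are independent uniform signs. Since $\Psi$ is even, $M=\Psi(\eta^*)\operatorname{diag}\{1,\dots,1,(\eta^*)^2\}$, which attains the bound. ∎
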